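\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper, left=2.7cm, right=2.7cm, bottom=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs,hyperref}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{P}}
\newcommand{\Kac}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Pathological Regimes in High Dimensions]{Pathological Regularization Regimes in High Dimensions and the Zeros of the Kac Series}
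\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A regularization parameter is \emph{pathological} for a regression coefficient if it reverses the sign that the coefficient has without regularization. We determine the limit law of these reversals for ridge classification with $N$ samples and $p$ features that are independent within each class. If $p/N\to\gamma\neq1$, an explicit change of variable turns the regularization path into a random power series. For absent or normally distributed effects this is the Kac series, so the reversals form a Pfaffian point process, which depends neither on the feature distribution nor on the signal strength. For uniformly random binary data we also treat the two critical scales. Pathological coefficients first appear at $p\asymp N^{1/3}$, with a Poisson law. At $p=N$, the expected number of coefficients that never change sign is $N^{13/16+o(1)}$. Logistic regression has the same Poisson law. Finally, for Gaussian features without signal the Kac law is a best case: neither correlation between features nor, for $\gamma<1/2$, the logistic loss makes pathological coefficients rarer.
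\end{abstract}

\maketitle

\section{Introduction}

The sign of a regression coefficient is commonly read as a trend: the feature raises the risk, or it lowers it. Wiesmann and Larsen \cite{WL24} pointed out that this sign can depend on the regularization parameter, and called the set of parameters that reverse it the \emph{pathological regularization regime}. They described this set for ridge regression with two binary features and asked how likely one is to encounter it. For two independent fair binary features they showed that the probability tends to zero with the sample size.

Regularization is mainly used when there are many features. In that case the regimes can be bounded or disconnected, and an algebraic description requires many case distinctions \cite[\S 3.4]{WL24}. In this paper we show that for random data the answer becomes simple again. Written in the right variable, a high-dimensional ridge path is a power series with independent coefficients. This tells us how many reversals there are and where they lie. In particular, they are common even if the features are independent.

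\subsection{Illustrating Example}

Suppose that a bank records $p=1000$ binary attributes of $N=4000$ customers, together with a default label. Let all entries be independent fair signs. The bank fits ridge regression with intercept, minimizing the mean squared error plus $c\|\beta\|^2$.

Our limit formulas, evaluated at $p/N=1/4$, say that one coefficient in six is reversed for all large $c$. At $c=1$, about $9.7\%$ of the coefficients are reversed. The numbers stay the same if the attributes have small, normally distributed effects on the label. The limits for some other ratios are as follows.

\begin{center}
\begin{tabular}{lccccc}
\toprule
$p/N$ or $N/p$ & 0.01 & 0.25 & 0.5 & 0.9 & 0.99\\
\midrule
Fraction with unbounded regime & 0.032 & 0.167 & 0.250 & 0.398 & 0.468\\
Mean number of sign changes & 0.032 & 0.175 & 0.281 & 0.579 & 0.953\\
\bottomrule
\end{tabular}
\end{center}

All these values come from one statement, made precise in Theorem \ref{thm:main}.

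\begin{theorem*}[informal]
Let $p/N\to\gamma\neq 1$ and write $c=\sqrt\gamma\,(z+z^{-1})-1-\gamma$. The sign changes of a typical ridge coefficient are distributed as the zeros of $\sum_{n\ge0}a_nz^n$ in $0<z<\min(\gamma^{1/2},\gamma^{-1/2})$, where the $a_n$ are independent standard Gaussians.
\end{theorem*}

The paper contains the following results:
\begin{itemize}
\item the limit law of ridge paths and their pathological regimes (\S\ref{subsec:limit});
\item a Poisson law with mean $\pi^{-1}\sqrt{p^3/N}$ for the first pathological coefficients, for ridge and logistic regression (\S\ref{subsec:onset} \& \S\ref{subsec:logonset});
\item the probability $N^{-3/16+o(1)}$ that a coefficient keeps its sign when $p=N$ (\S\ref{subsec:critical});
\item comparison theorems showing that correlated Gaussian features and the logistic loss do not improve on the Kac law (\S\ref{subsec:corr} \& \S\ref{subsec:logprop}).
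\end{itemize}

\subsection{Prior Work}

The closest work is \cite{WL24}, whose probabilistic results concern $p=2$. Sign reversals caused by adding variables are studied in \cite{HY26}. For piecewise linear regularization paths there are worst-case \cite{GJM12,MY12} and smoothed \cite{LS18} complexity bounds.

High-dimensional ridge regression is well understood at the level of its risk \cite{DW18,HMRT22} and of the distribution of the estimator at a given parameter \cite{HX23}; see \cite{SAH19,SC19} for logistic regression and \cite{LGR22} for overlaps between several estimators. Gaussian fluctuations of resolvent entries are also known \cite{ORS14,PRS12}, and a Gaussian power series describes certain outliers of non-Hermitian random matrices \cite{Tao13}. We use two methods from this literature, leave-one-out arguments \cite{EK18} and approximate message passing \cite{BM11,DM16}. We know of no earlier determination of the law of the sign changes along a path, or of the two critical scales.

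Real zeros of random polynomials go back to Kac \cite{Kac43}. The Pfaffian structure for the power series is due to Forrester \cite{For10} and to Matsumoto and Shirai \cite{MS13}. The exponent governing long zero-free intervals was introduced in \cite{DPSZ02} and computed in \cite{FTZ22,PS18}. We take these facts as inputs. Our use of Slepian's inequality at the two ends of the path in \S\ref{subsec:critical} follows \cite{DPSZ02}.

\section{Preliminaries}

We fix the data model in \S\ref{subsec:data}, normalize the ridge path in \S\ref{subsec:ridge} and define pathological regimes in \S\ref{subsec:regimes}. The results we quote are collected in \S\ref{subsec:kac} and \S\ref{subsec:tools}.

\subsection{Data}
\label{subsec:data}

The response $Y$ is uniform on $\{\pm1\}^N$, and the $N\times p$ design matrix is
\begin{equation}
\label{equ:model}
X=W+N^{-1/2}\,Y\mu^T .
\end{equation}
Given $Y$, the entries of $W$ are independent, with mean $0$, variance $1$ and uniformly bounded sub-Gaussian norms. The vector of effects $\mu\in\R^p$ is deterministic. We assume that $p^{-1}\sum_j\mu_j^4$ is bounded and that the empirical distribution of the $\mu_j$ converges weakly to a law $\nu$. Put
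\[
\tau^2=1+\int x^2\,d\nu(x).
\]
For $p\asymp N$, the scaling in \eqref{equ:model} keeps the distance between the class means bounded. The model includes Gaussian mixtures, and also binary features with values $\pm(1+\mu_j^2/N)^{1/2}$ that are independent within each class.

The \emph{Bernoulli model} is the case in which all entries of $X$ and $Y$ are independent fair signs. We always fit an intercept, so passing to the $(0,1)$-encoding of \cite{WL24} only rescales the coefficients and the regularization parameter. We write $X_j$ and $W_j$ for columns.

\subsection{Ridge Regression}
\label{subsec:ridge}

For $c>0$, let $(\hat\beta_0(c),\hat\beta(c))$ minimize
\[
N^{-1}\|Y-\beta_0\one-X\beta\|^2+c\|\beta\|^2 .
\]
Let $\Pi$ be the orthogonal projection onto $\one^\perp$. We ignore the event $\Pi Y=0$, which has probability $2^{1-N}$, and define
\begin{gather*}
\alpha=\|\Pi Y\|/\sqrt N,\qquad e=\Pi Y/\|\Pi Y\|,\qquad Q=\Pi-ee^T,\\
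S=N^{-1}W^TQW,\qquad d=X^Te=\alpha\mu+W^Te,\\
G=(S+c)^{-1},\qquad u=Gd,\qquad v=e-N^{-1}QWu .
\end{gather*}
Thus $S$ is the within-class covariance matrix. A superscript $(j)$ means that a quantity is computed without column $j$. The \emph{normalized path} of feature $j$ is
\begin{equation}
\label{equ:fj}
f_j=\alpha\mu_j+\ip{W_j}{v^{(j)}} .
\end{equation}
It is a rational function of $c$. It has no pole in $[0,\infty]$, because $QW^{(j)}$ vanishes on the kernel of $S^{(j)}$.

\begin{lemma}
\label{lem:algebra}
Let $\omega=\alpha/(1+\ip du/N)$. Then $\hat\beta=\omega u/\sqrt N$, and the vector of residuals is $\omega\sqrt N\,v$. Moreover,
\[
u_j=G_{jj}f_j,\qquad \ip du-\ip{d^{(j)}}{u^{(j)}}=G_{jj}f_j^2,\qquad \|v-v^{(j)}\|\le\frac{\|W_j\|\,|f_j|}{cN}.
\]
In particular, $\hat\beta_j$ and $f_j$ have the same sign for every $c>0$.
\end{lemma}

\begin{proof}
We have $X^T\Pi X/N=S+dd^T/N$ and $X^T\Pi Y/N=\alpha d/\sqrt N$, so the Sherman--Morrison formula gives $\hat\beta$. The residual vector is
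$(\alpha\sqrt N-\ip d{\hat\beta})e-QW\hat\beta=\omega\sqrt N\,v$.
Since $f_j=d_j-S_{j,-j}u^{(j)}$, the next two identities are Schur complement formulas. Eliminating the other coordinates of $u$ also gives
\[
v-v^{(j)}=-\frac cN\,(L_j+c)^{-1}QW_j\,u_j,\qquad L_j=N^{-1}QW^{(j)}W^{(j)T}Q .
\]
The last claim follows from $G_{jj}\le1/c$.
\end{proof}

\subsection{Pathological Regularization Regimes}
\label{subsec:regimes}

The trend indicator of \cite{WL24} for feature $j$ has the sign of $-\hat\beta_j(c)$, so we work with the coefficients directly.

\begin{definition}
Coefficient $j$ is \emph{pathological} if $\hat\beta_j$ takes both positive and negative values on $(0,\infty)$. Its \emph{pathological regularization regime} is
\[
\A_j=\Big\{c>0:\ \hat\beta_j(c)\cdot\lim_{c'\downarrow0}\sgn\hat\beta_j(c')<0\Big\}.
\]
\end{definition}

This is the definition of \cite{WL24} whenever the unregularized coefficient is non-zero. Otherwise it breaks the tie by the sign for small $c$.

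\subsection{The Kac Series}
\label{subsec:kac}

Let $a_0,a_1,\dots$ be independent standard Gaussians. The \emph{Kac series} $\Kac(z)=\sum_{n\ge0}a_nz^n$ is a Gaussian process on $(-1,1)$ with correlation
\begin{equation}
\label{equ:kaccorr}
\rho_{\Kac}(z,z')=\frac{\sqrt{(1-z^2)(1-z'^2)}}{1-zz'} .
\end{equation}
By \cite[Theorem 2.1]{MS13}, its real zeros have $k$-point correlation functions $\pi^{-k}\operatorname{Pf}(\mathbb K(z_a,z_b))_{a,b\le k}$, where
\[
\mathbb K(s,t)=\begin{pmatrix}\partial_s\partial_t&\partial_s\\ \partial_t&1\end{pmatrix}\sgn(t-s)\arcsin\rho_{\Kac}(s,t),
\]
and the derivatives are extended continuously to the diagonal. The density of zeros is $1/(\pi(1-z^2))$. The probability that there is no zero in $[0,r]$ is the Fredholm Pfaffian
\begin{equation}
\label{equ:q}
q(r)=\sum_{k\ge0}\frac{(-1)^k}{\pi^kk!}\int_{[0,r]^k}\operatorname{Pf}(\mathbb K(z_a,z_b))_{a,b\le k}\,dz .
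\end{equation}

The process $Z(t)=\sech(t/2)\,\Kac(\tanh(t/2))$ is stationary with covariance $\sech((t-t')/2)$. By \cite[\S 1 and \S 3.1]{FTZ22}, the probability that $\Kac$ has no zero in $[-1+2\epsilon,1-2\epsilon]$ is asymptotic to $C_*\epsilon^{3/8}$ as $\epsilon\downarrow0$, with an explicit $C_*>0$. Equivalently,
\begin{equation}
\label{equ:persistence}
\PP(Z\text{ has no zero in }[0,T])\sim C_*e^{-3T/16}\qquad(T\to\infty).
\end{equation}

\subsection{Probabilistic Tools}
\label{subsec:tools}

We write $A\prec B$, or $A=O_\prec(B)$, if for all $\eta,D>0$ we have $\PP(|A|>N^\eta B)\le N^{-D}$ for large $N$. Polynomially many such bounds can be combined by a union bound. We use the following facts.

\begin{itemize}
\item[(T1)] Let $w$ have independent, standardized, uniformly sub-Gaussian entries, and let the vector $x$ and the matrix $B$ be independent of $w$. Then $\ip wx\prec\|x\|$ and $w^TBw-\tr B\prec\|B\|_F$ \cite{Ver18}.
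\item[(T2)] Let $p/N\to\gamma\in(0,\infty)\setminus\{1\}$. The extreme ones among the $\min(N,p)$ non-trivial eigenvalues of $WW^T/N$ converge to $(1\pm\sqrt\gamma)^2$. The Marchenko--Pastur law holds, and the spectral measure of $WW^T/N$ at any deterministic unit vector has the same limit as its empirical spectral distribution. All limits are in probability \cite[Theorems 2.4 and 2.10]{BEK14}.
\item[(T3)] Slepian's inequality: for a centered Gaussian vector $g$ with unit variances, $\PP(g_k>x_k\text{ for all }k)$ is non-decreasing in the correlations.
\item[(T4)] Let $V_i\in\R^2$ be independent and centered, and let $\sum_iV_i$ have identity covariance. On convex sets, its law differs from the standard Gaussian law by at most $C\sum_i\E\|V_i\|^3$ \cite{Ben05}.
\end{itemize}

\section{Main Results}

This section is about ridge regression. We treat $p\asymp N$ in \S\ref{subsec:limit}, the scale $p\asymp N^{1/3}$ in \S\ref{subsec:onset} and the case $p=N$ in \S\ref{subsec:critical}. Correlated features are considered in \S\ref{subsec:corr}.

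\subsection{The Limit Law of Pathological Regularization Regimes}
\label{subsec:limit}

Let $p/N\to\gamma\in(0,\infty)\setminus\{1\}$ and put $r=\min(\gamma^{1/2},\gamma^{-1/2})$. The map
\begin{equation}
\label{equ:cz}
c(z)=\sqrt\gamma\,(z+z^{-1})-1-\gamma=\frac{(\sqrt\gamma-z)(1-\sqrt\gamma z)}{z}
\end{equation}
is a decreasing bijection from $[0,r]$ onto $[0,\infty]$. We use it to regard $f_j$ as an element of $C^1[0,r]$.

The matrix $S$ differs from $W^TW/N$ by rank at most two. By the Marchenko--Pastur law, $p^{-1}\tr G$ therefore converges to the positive solution $m=m(c)$ of $1/m=c+1-\gamma+\gamma cm$. Substituting \eqref{equ:cz} shows that
\begin{equation}
\label{equ:m}
c\,m(c)=1-z/\sqrt\gamma .
\end{equation}
So $z$ is the limit of the effective degrees of freedom $\tr SG$, divided by $\sqrt{Np}$.

\begin{lemma}
\label{lem:v}
Fix $z,z'\in(0,r)$, and let $c=c(z)$ and $c'=c(z')$.
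\begin{itemize}
\item[(i)] $\ip{v(c)}{v(c')}\to1+\tau^2zz'/(1-zz')$ in probability.
\item[(ii)] $\|v(c)\|_\infty\to0$ in probability.
\item[(iii)] There is $a>0$ such that, with probability tending to one, all non-zero eigenvalues of $S$ lie in $[a,1/a]$.
\end{itemize}
\end{lemma}

\begin{proof}
We condition on $Y$ and may assume that $\alpha\to1$.

(i) We first show that $\ip du/p\to\tau^2m$. We have $\E d_j^4\le C(1+\mu_j^4)$ and $\|v\|^2\le1+\|d\|^2/(4cN)$, and likewise for $v^{(j)}$. Hence $\E f_j^4\le C(1+\mu_j^4)$. By Schur's formula and (T1),
\[
1/G_{jj}=c+\frac cN\,W_j^TQ(L_j+c)^{-1}QW_j\longrightarrow c+1-\gamma+\gamma cm=1/m
\]
in probability, uniformly in $j$. As $G_{jj}\le 1/c$, we get $G_{jj}\to m$ in $L^2$. Since $\ip e{v^{(j)}}=1$, we have $\E\,d_jf_j=\alpha^2\mu_j^2+1$. Lemma \ref{lem:algebra} and the Cauchy--Schwarz inequality now give
\[
p^{-1}\E\ip du=p^{-1}\sum_j\E\,G_{jj}d_jf_j\longrightarrow\tau^2m .
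\]
By the Efron--Stein inequality over the columns, the variance of $\ip du$ is at most $\sum_j\E(G_{jj}f_j^2)^2=O(p)$. This proves the claim.

For $c\ne c'$, partial fractions give
\[
\ip{v(c)}{v(c')}=1+\frac{d^TSG(c)G(c')d}N\longrightarrow1+\gamma\tau^2\,\frac{c\,m(c)-c'm(c')}{c-c'} .
\]
By \eqref{equ:cz} and \eqref{equ:m}, the last quotient equals $zz'/(\gamma(1-zz'))$. The case $c=c'$ follows because $c\mapsto c\ip du$ is concave, so that its derivative converges as well.

(ii) Let $(b_0,b)$ be the fit obtained by dropping the $i$th squared residual from the objective. Comparing the two minimization problems shows that the $i$th residual of the full fit is at most $|Y_i-b_0-(Xb)_i|$ in absolute value. Comparison with the zero fit gives $\|b\|\le c^{-1/2}$. Since $\|X\|=O_\PP(\sqrt N)$, the normal equation for $b_0$ gives $b_0=O_\PP(1)$ uniformly in $i$. The vector $b$ is independent of the $i$th row of $W$, so $(Xb)_i\prec1$. Thus the largest residual is $o_\PP(\sqrt N)$. The claim follows from Lemma \ref{lem:algebra}, as $1/\omega=O_\PP(1)$.

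(iii) The upper bound follows from (T2). For $\gamma>1$, the matrix $QWW^TQ/N$ is bounded below on the range of $Q$ by the least eigenvalue of $WW^T/N$, and (T2) applies again. For $\gamma<1$, let $P$ be the projection onto the column space of $W$. By (T2), $\|Px\|^2\to\gamma$ for deterministic unit vectors $x$. Since $I-Q$ has rank two, polarization gives $\|(I-Q)P\|^2\to\gamma$. Hence $S\succeq(1-\gamma-o_\PP(1))W^TW/N$.
\end{proof}

\begin{theorem}
\label{thm:main}
In the model \eqref{equ:model}, let $p/N\to\gamma\in(0,\infty)\setminus\{1\}$. The empirical distribution $p^{-1}\sum_j\delta_{f_j}$ of the normalized paths converges weakly on $C^1[0,r]$, in probability, to the law of
\[
F(z)=\mu_*+a_0+\tau\sum_{n\ge1}a_nz^n,
\]
where $\mu_*\sim\nu$ is independent of the standard Gaussians $a_n$. If $\nu$ is a centered Gaussian law of any variance, including zero, then $F/\tau$ is the Kac series.
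\end{theorem}

\begin{proof}
Let $(j,k)$ be a uniformly random pair of distinct indices, independent of the data. It suffices to show that $(f_j,f_k)$ converges in law to two independent copies of $F$. Indeed, this gives the first two moments of the average of any bounded continuous test function. Deleting one or two columns preserves our assumptions, so Lemma \ref{lem:v} applies to the reduced data.

Fix $z\in(0,r)$. The last bound of Lemma \ref{lem:algebra}, applied to the data without column $j$, gives $\|v^{(j)}-v^{(jk)}\|=O_\PP(N^{-1/2})$. Given $Y$, the column $W_j$ is independent of both vectors. Therefore
\[
f_j=\alpha\mu_j+\ip{W_j}{v^{(jk)}}+o_\PP(1),\qquad f_k=\alpha\mu_k+\ip{W_k}{v^{(jk)}}+o_\PP(1).
\]
Condition on $j$, $k$, $Y$ and the other columns. The two inner products are then independent sums of independent variables. Their covariances at finitely many points are given by Lemma \ref{lem:v}(i), and Lindeberg's condition holds by Lemma \ref{lem:v}(ii). Since $(\mu_j,\mu_k)$ converges in law to $\nu\otimes\nu$, the finite-dimensional distributions on $(0,r)$ converge as claimed.

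For tightness, expand in the singular vectors $x_l,y_l$ of $QW^{(j)}$:
\[
v^{(j)}=e-\frac1{\sqrt N}\sum_{\lambda_l>0}\frac{z\sqrt{\lambda_l}\,\ip{d^{(j)}}{x_l}}{\lambda_lz+(\sqrt\gamma-z)(1-\sqrt\gamma z)}\,y_l ,
\]
where the $\lambda_l$ are the eigenvalues of $S^{(j)}$. The denominators are bounded away from zero for $z\in[0,r]$ and $\lambda_l\in[a,1/a]$. By Lemma \ref{lem:v}(iii), the vector $v^{(j)}$ and its first two derivatives have norm $O_\PP(1)$, uniformly on $[0,r]$. Averaging over $W_j$ in \eqref{equ:fj} shows that $f_j$ is bounded in probability in the Sobolev space $H^2[0,r]$. This space embeds compactly in $C^1[0,r]$.

Finally, if $\nu$ is a centered Gaussian law, then $\mu_*+a_0\sim\mathcal N(0,\tau^2)$.
\end{proof}

\begin{corollary}
\label{cor:formulas}
In Theorem \ref{thm:main}, let $\nu$ be a centered Gaussian law, as in the Bernoulli model. The following limits hold in probability.
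\begin{itemize}
\item[(i)] In the variable $z$, the empirical distribution of the sets of sign changes converges to the Pfaffian point process of \S\ref{subsec:kac}, restricted to $(0,r)$. The limiting number of sign changes has mean $\pi^{-1}\artanh r$ and takes every value $k\ge0$ with positive probability.
\item[(ii)] The fraction of pathological coefficients converges to $1-q(r)$. As $\gamma\to1$, we have $q(r)\sim C_*(|1-\gamma|/4)^{3/16}$.
\item[(iii)] The fraction of coefficients with unbounded regime converges to $\pi^{-1}\arcsin r$. Moreover,
\[
\sup_{0<z<r}\left|\frac{\#\{j:c(z)\in\A_j\}}p-\frac1\pi\arcsin\frac{r-z}{1-rz}\right|\longrightarrow0 .
\]
\end{itemize}
\end{corollary}

\begin{proof}
Almost surely, $\Kac$ does not vanish at $0$ or $r$, and all its zeros are simple by Bulinskaya's lemma. At such a function, the zero set depends continuously on the function in $C^1[0,r]$. This gives the convergence in (i) and (ii). The mean is the integral of the density of zeros. Every polynomial lies in the support of the law of $\Kac$, so every number of zeros has positive probability. The asymptotics of $q$ follow from \eqref{equ:persistence} with $T=\log\frac{1+r}{1-r}$.

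For (iii), we have
\[
\PP(\Kac(z)\Kac(r)<0)=\frac1\pi\arccos\rho_{\Kac}(z,r)=\frac1\pi\arcsin\frac{r-z}{1-rz},
\]
and unbounded regimes correspond to $z=0$. For every $z\in[0,r]$, the indicator of $f(z)f(r)<0$ is almost surely jointly continuous in $(f,z)$ at $(\Kac,z)$. As $[0,r]$ is compact, the convergence is uniform.
\end{proof}

\begin{remark}
By uniformity, (iii) applies to a parameter chosen from the data, for instance by cross validation. For every $c_0>0$, with probability tending to one, each $c\ge c_0$ is pathological for a positive fraction of the coefficients. So pathological regimes cannot be avoided by tuning unless the regularization vanishes.
\end{remark}

\begin{remark}
\label{rem:correct}
A reversal need not be an error. The population coefficient has the sign of $\mu_j$. Given $\mu_*\neq0$, the variable $F(z)$ is Gaussian with mean $\mu_*$ and variance $1+\tau^2z^2/(1-z^2)$. The probability that it has the sign of $\mu_*$ therefore increases with $c$. In this model, regularization corrects more signs than it spoils.
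\end{remark}

\subsection{Sample Size and the Onset of Trend Reversals}
\label{subsec:onset}

For small $\gamma$, Corollary \ref{cor:formulas} suggests that about $p\sqrt\gamma/\pi$ coefficients are pathological. We show that this is still correct when the number is of order one.

\begin{theorem}
\label{thm:onset}
In the Bernoulli model, let $p^3/N\to\lambda\in[0,\infty)$. The number of pathological ridge coefficients converges in law to a Poisson variable with mean $\sqrt\lambda/\pi$. In particular, the probability that the dataset has a pathological regularization regime tends to $1-e^{-\sqrt\lambda/\pi}$.
\end{theorem}

\begin{proof}
Put $\epsilon=\sqrt{p/N}$, $\xi=X^TY/\sqrt N$, $E=X^TX/N-I$ and $\bar x=X^T\one/N$. Hoeffding's inequality and the standard bound for sample covariance matrices \cite[Theorem 4.6.1]{Ver18} give
\begin{equation}
\label{equ:basic}
\|\xi\|_\infty\prec1,\qquad\|E\|\prec\epsilon,\qquad|\bar Y|+\|\bar x\|_\infty\prec N^{-1/2},\qquad\|X\xi\|_\infty\prec\sqrt p .
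\end{equation}
For the last bound, note that $\sqrt N(X\xi)_i-pY_i$ is a sum of $p(N-1)$ independent signs.

\emph{Step 1: the path is almost affine.} The Gram matrix of $N^{-1/2}(\one\ X)$ is $I+O_\prec(\epsilon)$, so $\|\hat\beta\|\prec\epsilon$ and $\hat\beta_0=\bar Y-\ip{\bar x}{\hat\beta}\prec N^{-1/2}$, uniformly in $c$. With $s=1/(1+c)$, the normal equations read
\[
\sqrt N\,\hat\beta/s=(I+sE)^{-1}(\xi-\sqrt N\hat\beta_0\,\bar x).
\]
Since $\epsilon^2\sqrt p=O(N^{-1/2})$, expanding the inverse gives
\begin{equation}
\label{equ:affine}
\sup_{0<s<1}\big\|\sqrt N\,\hat\beta/s-(\xi-sE\xi)\big\|_\infty\prec N^{-1/2}.
\end{equation}
The rest of the proof uses only \eqref{equ:affine}.

By passing to subsequences, we may treat $p<N^{0.3}$ and $p\ge N^{0.3}$ separately. In the first case $\lambda=0$, and $(E\xi)_j\prec\epsilon\le N^{-0.35}$ by (T1). With probability tending to one, every pathological $j$ then satisfies $|\xi_j|\le N^{-1/3}$. The probability that such a $j$ exists is $O(pN^{-1/3})=o(1)$. From now on let $p\ge N^{0.3}$ and $\Delta=N^{-0.4}$, so that $\Delta=o(\epsilon)$ and $p\Delta=o(1)$.

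\emph{Step 2: factorial moments.} Put $\xi'=\xi-E\xi$. Fix a set $J$ of $k$ indices, and let $y=Y/\sqrt N$ and $b=N^{-1}\sum_{l\notin J}\xi_lX_l$. For $j\in J$,
\[
\xi_j=\ip{X_j}y,\qquad\xi_j'=\ip{X_j}{y-b}+O_\prec(N^{-1/2}).
\]
Apply \eqref{equ:basic} to the columns outside $J$, and Bernstein's inequality to $\sum_{l\notin J}\xi_l^2$. Outside an event of superpolynomially small probability, we get
\[
\|b\|\sim\epsilon,\qquad\ip by\sim\epsilon^2,\qquad\|b/\epsilon\|_\infty\le N^{-0.49}.
\]
Condition on $Y$ and the columns outside $J$. The pairs $(\ip{X_j}y,\ip{X_j}{b/\epsilon})$, $j\in J$, are then independent, with covariance $I+o(1)$. By (T4), each is Gaussian on convex sets up to an error $O(\Delta)$.

It follows that each of the events $|\ip{X_j}y|\le2\Delta$ and $|\ip{X_j}{y-b}|\le2\Delta$ has probability $O(\Delta)$. The event that these two inner products have opposite signs is a union of two convex cones. Its Gaussian probability is the angle between $y$ and $y-b$ divided by $\pi$, which is $(1+o(1))\epsilon/\pi$. Hence
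\[
\PP(\xi_j\xi_j'<0\text{ for all }j\in J)=(1+o(1))(\epsilon/\pi)^k .
\]
As $p\epsilon\to\sqrt\lambda$, the factorial moments of $\#\{j:\xi_j\xi_j'<0\}$ converge to those of the stated Poisson law.

With probability $1-O(p\Delta)$, all $|\xi_j|$ and $|\xi_j'|$ exceed $\Delta$. By \eqref{equ:affine}, coefficient $j$ is then pathological exactly when $\xi_j\xi_j'<0$.
\end{proof}

\subsection{The Interpolation Threshold}
\label{subsec:critical}

At $\gamma=1$ the endpoint $r$ reaches the radius of convergence of the Kac series. Sign changes now occur on all scales $N^{-2}\ll c\ll1$. Keeping one sign is a rare event, whose probability cannot be read off from a weak limit.

Consider the Bernoulli model with $p=N$. Write $X=(w\ V)$, where $w$ is the first column, and put
\[
K=N^{-1}\Pi VV^T\Pi,\qquad R(c)=\Pi(K+c)^{-1}\Pi,\qquad\theta(c)=\frac{R(c)Y}{\|R(c)Y\|}.
\]
The Sherman--Morrison formula gives $\hat\beta_1=w^TRY/(N+w^TRw)$. So $\hat\beta_1(c)$ has the sign of $\ip w{\theta(c)}$, and the curve $\theta$ is independent of $w$.

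\begin{lemma}
\label{lem:edge}
Fix $\epsilon\in(0,1/4)$, and let $c_-=N^{-2+2\epsilon}$ and $c_+=N^{-2\epsilon}$. Uniformly over $i$ and deterministic $c,c'\in[c_-,c_+]$,
\[
\ip{\theta(c)}{\theta(c')}=\sech\big(\tfrac14\log(c/c')\big)+O_\prec(N^{-\epsilon/4}),\qquad\frac{(R(c)^2)_{ii}}{\|R(c)Y\|^2}\prec\frac1N .
\]
In particular, $\|\theta(c)\|_\infty\prec N^{-1/2}$.
\end{lemma}

\begin{proof}
Let $c\in[c_-/2,2c_+]$, $R_0=(VV^T/N+c)^{-1}$ and $a=c\tr R_0/N$. Let $x_i$ be the $i$th row of $V$ and $B_i=(N^{-1}\sum_{l\ne i}x_lx_l^T+c)^{-1}$. Interlacing gives $c\tr B_i=Na+O(1)$, and $\|cB_i\|_F^2\le c\tr B_i$. By Schur's formula and (T1),
\begin{equation}
\label{equ:selfcons}
1/(R_0)_{ii}=c+\frac cN\,x_i^TB_ix_i=c+a+O_\prec\big(\sqrt{a/N}+1/N\big).
\end{equation}
The harmonic mean over $i$ of the left side is $c/a$, so $c/a$ satisfies the same estimate. Put $x=a/\sqrt c$. As $\sqrt c$ and $1/(N\sqrt c)$ are both $O(N^{-\epsilon})$, we obtain
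\[
1=x^2+(x+x^{3/2})\,O_\prec(N^{-\epsilon/2}).
\]
Thus $x=1+O_\prec(N^{-\epsilon/2})$. Inserting this in \eqref{equ:selfcons} gives $(R_0)_{ii}\prec c^{-1/2}$.

We have $R=R_0-R_0\one\one^TR_0/(\one^TR_0\one)$. Hence $0\preceq R\preceq R_0$ and $\tr(R_0-R)\le1/c$. Therefore
\[
\tr R(c)=Nc^{-1/2}\big(1+O_\prec(N^{-\epsilon/2})\big),\qquad(R^2)_{ii}\le R_{ii}/c\prec c^{-3/2}.
\]
Let $h=N^{-\epsilon/4}$. If $c'\ge(1+h)c$, the resolvent identity gives
\begin{equation}
\label{equ:tworesolvents}
\tr R(c)R(c')=\frac{\tr R(c)-\tr R(c')}{c'-c}=\frac{N(1+O_\prec(h))}{\sqrt{cc'}\,(\sqrt c+\sqrt{c'})}.
\end{equation}
The left side decreases in both arguments. Comparing with the pairs $(c/(1+h),c')$ and $(c,(1+h)c')$ extends the estimate to all $c\le c'$ in $[c_-,c_+]$.

In particular, $\|R\|/\|R\|_F\prec(N\sqrt c)^{-1/2}\le N^{-\epsilon/2}$. Since $Y$ is independent of $V$, (T1) gives
\[
Y^TR(c)R(c')Y-\tr R(c)R(c')\prec N^{-\epsilon/2}\|R(c)\|_F\|R(c')\|_F .
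\]
Normalizing \eqref{equ:tworesolvents} yields $2(cc')^{1/4}/(\sqrt c+\sqrt{c'})$, which is the stated hyperbolic secant. We also get $\|RY\|^2=\frac12Nc^{-3/2}(1+O_\prec(h))$, which proves the second claim. The last one follows from $(RY)_i\prec(R^2)_{ii}^{1/2}$.
\end{proof}

\begin{theorem}
\label{thm:critical}
In the Bernoulli model with $p=N$, a given ridge coefficient is not pathological with probability $N^{-3/16+o(1)}$. The expected number of such coefficients is $N^{13/16+o(1)}$.
\end{theorem}

\begin{proof}
Fix a small $\epsilon>0$, and put $\delta=1/\log N$ and $T=(1-2\epsilon)\log N$. The variable $t=\frac12\log(c/c_-)$ maps $[c_-,c_+]$ onto $[0,T]$. Choose a deterministic grid of $M=O(\log^3N)$ points $c_k\in[N^{-4},N^2]$ that contains both endpoints and $c_\pm$, and has mesh at most $\delta^2$ in $\log c$. Write $\theta_k=\theta(c_k)$, and call $k$ \emph{central} if $c_k\in[c_-,c_+]$. Let $g$ be an independent standard Gaussian vector in $\R^N$.

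\emph{Step 1: four comparisons.} Here we condition on $V$ and $Y$.

(a) Suppose that $\|\theta_k\|_\infty\le N^{-1/2+5\epsilon}$ for $k$ in some set. Taking minima over this set, we have for every $x$
\[
\PP\big(\min_k\ip w{\theta_k}>x+\delta\big)\le\PP\big(\min_k\ip g{\theta_k}>x\big)+O(N^{-1/4}),
\]
and likewise with $w$ and $g$ exchanged. To see this, let $\psi$ be smooth and non-decreasing, with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. In $\E\prod_k\psi((\ip w{\theta_k}-x)/\delta)$, replace the entries of $w$ by those of $g$ one at a time. The first two moments agree. By Taylor's formula the total error is at most $CN(MN^{-1/2+5\epsilon}/\delta)^3$, which is $O(N^{-1/4})$ for small $\epsilon$.

(b) By Lemma \ref{lem:edge}, outside an event of probability $O(1/N)$ the covariance matrices $\Gamma$ of $(\ip g{\theta_k})$ and $\Gamma'$ of $(Z(t_k))$, for central $k$, satisfy $\|\Gamma-\Gamma'\|\le N^{-\epsilon/5}$. Recall that $\|\Gamma^{1/2}-\Gamma'^{1/2}\|\le\|\Gamma-\Gamma'\|^{1/2}$. So the two vectors can be coupled to differ by less than $\delta$ in every entry, with probability $1-O(1/N)$.

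(c) On an arc of $\theta$ of length at most $\delta^2$, the oscillation of $\ip w\theta$ is at most $\int|\ip w{d\theta}|$. This variable has sub-Gaussian norm $O(\delta^2)$, so it is at least $\delta$ with probability at most $2\exp(-\log^2N/C)$. The same holds for $Z$ between neighboring grid points.

(d) For $|x|\le4\delta$ we have $\PP(\min_{[0,T]}Z>x)=e^{-3T/16+o(T)}$. Indeed, the function $h(t)=8\delta\sum_{n=0}^{\lceil T\rceil}\sech((t-n)/2)$ exceeds $4\delta$ on $[0,T]$. Its squared Cameron--Martin norm is $O(\delta^2T)=o(1)$. By the Cameron--Martin formula and H\"older's inequality, $\PP(Z+h\in B)\le2\,\PP(Z\in B)^{1-\eta}$ for each fixed $\eta\in(0,1)$, all events $B$ and large $N$. The claim now follows from \eqref{equ:persistence}.

\emph{Step 2: the upper bound.} If the first coefficient is not pathological, then $\ip w\theta\ge0$ everywhere or $\ip w\theta\le0$ everywhere. These two events have the same probability. Restrict to central $k$, and apply Lemma \ref{lem:edge} and (a)--(d) in turn. The probability is at most
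\[
2\,\PP\big(\min_{[0,T]}Z>-4\delta\big)+O(N^{-1/4})=N^{-(1-2\epsilon)3/16+o(1)} .
\]

\emph{Step 3: the two ends of the curve.} Multiplying the rows of $(\one\ V)$ by independent signs gives a square matrix of independent signs. By \cite{RV08}, its least singular value is at least $N^{-1/2-\epsilon}$ with probability $1-o(1)$. Also $\|V\|^2/N\to4$. So with probability $1-o(1)$,
\begin{equation}
\label{equ:spectrum}
N^{-2-2\epsilon}\,\Pi\preceq K\preceq5\,\Pi .
\end{equation}
Assume this. Then
\begin{align*}
R(c_-)&\preceq R(c)\preceq2N^{4\epsilon}R(c_-)&&\text{for }c\le c_-,\\
c_+R(c_+)&\preceq cR(c)\preceq6N^{2\epsilon}c_+R(c_+)&&\text{for }c\ge c_+.
\end{align*}
These matrices commute, so the inequalities may be squared. By Lemma \ref{lem:edge} at $c_\pm$ and $(RY)_i\prec(R^2)_{ii}^{1/2}$, the hypothesis of (a) holds on the whole grid with probability $1-o(1)$.

The vector $\theta$ is the normalization of both $RY$ and $cRY$. Differentiating these two vectors gives
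\[
\Big\|\frac{d\theta}{d\log c}\Big\|\le\min(\|cR\|,\|KR\|)\le\min(1,\ cN^{2+2\epsilon},\ 5/c).
\]
So for large $N$ the grid cuts the entire curve, including the parts beyond its endpoints, into arcs of length at most $\delta^2$. The parts $c\le c_-$ and $c\ge c_+$ have total length at most $7\epsilon\log N$.

\emph{Step 4: the lower bound.} Condition on $V$ and $Y$ for which Step 3 and (b) apply. Cut the two end parts into $O(\epsilon\log N)$ arcs of length at most $1/40$. On each arc, $\ip g\theta$ starts above $1$ with probability at least $0.15$. By Markov's inequality, its oscillation is at least $1/2$ with probability at most $0.05$. So it stays above $1/2$ with probability at least $0.1$.

All correlations $\ip{\theta(c)}{\theta(c')}$ are non-negative, because $R(c)R(c')\succeq0$. By (T3), we obtain a lower bound by treating the arcs and the central part as independent. With (b) and (d), this gives
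\[
\PP\big(\min_k\ip g{\theta_k}>2\delta\big)\ge10^{-O(\epsilon\log N)}\Big(\PP\big(\min_{[0,T]}Z>3\delta\big)-O(1/N)\Big)\ge N^{-3/16-C\epsilon}
\]
for an absolute constant $C$ and large $N$. By (a) and (c), we have $\ip w{\theta(c)}>0$ for all $c>0$ with probability at least $N^{-3/16-C\epsilon}-O(N^{-1/4})$. Since $3/16<1/4$ and $\epsilon$ is arbitrarily small, the theorem follows.
\end{proof}

\subsection{Beyond Independent Features}
\label{subsec:corr}

For correlated features the limit depends on the covariance matrix. Nevertheless, the Kac law gives a bound for every single coefficient. We put $q(1)=0$.

\begin{theorem}
\label{thm:corr}
Let $X$ be independent of $Y$, with independent $\mathcal N(0,\Sigma)$ rows, where the spectrum of $\Sigma$ lies in a fixed compact subset of $(0,\infty)$. Let $p/N\to\gamma\in(0,\infty)$ and $r=\min(\gamma^{1/2},\gamma^{-1/2})$. Then, for ridge regression,
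\[
\liminf_{N\to\infty}\ \min_j\ \PP(\text{coefficient $j$ is pathological})\ \ge\ 1-q(r).
\]
Equality holds for $\Sigma=I$.
\end{theorem}

\begin{proof}
Work in $\one^\perp$, of dimension $n=N-1$. By rotation invariance, we may drop the intercept, give $X$ exactly $n$ rows and replace $Y$ by a standard Gaussian vector. Put $\hat\Sigma=X^TX/n$. Given $X$, and after rescaling, $\hat\beta_j$ is a centered Gaussian process with covariance
\[
\big(\hat\Sigma(\hat\Sigma+c)^{-1}(\hat\Sigma+c')^{-1}\big)_{jj}=\frac{h(c)-h(c')}{c-c'},\qquad h(c)=c\,\big((\hat\Sigma+c)^{-1}\big)_{jj}.
\]
Fix a sequence of indices $j$. Along a subsequence, the spectral distribution of $\Sigma$ converges to a law $H$, and its spectral measure at the $j$th basis vector converges to a law $H_0$. By the deterministic equivalent for the resolvent \cite{RM11},
\[
h(c)\to\int\frac{\kappa\,dH_0(x)}{x+\kappa},\qquad\text{where }\kappa=\kappa(c)>0\text{ solves }\ \gamma\int\frac{x\,dH(x)}{x+\kappa}=1-\frac c\kappa .
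\]
As $h$ is concave, its derivative converges too. Subtracting the equations for $\kappa$ and $\kappa'=\kappa(c')$ shows that the covariance converges to
\[
\int\frac{x\,dH_0(x)}{(x+\kappa)(x+\kappa')}\cdot\left(1-\gamma\int\frac{x^2\,dH(x)}{(x+\kappa)(x+\kappa')}\right)^{-1}.
\]
Define $z(c)\in(0,1)$ by $z(c)^2=\gamma\int x^2(x+\kappa)^{-2}\,dH$. The Cauchy--Schwarz inequality, applied to both integrals, bounds the limiting correlation by $\rho_{\Kac}(z(c),z(c'))$.

The function $z$ is continuous and tends to $0$ as $c\to\infty$. Also $z(c)\ge\sqrt\gamma\int x(x+\kappa)^{-1}dH$. As $c\downarrow0$, the quantity $\gamma\int x(x+\kappa)^{-1}dH$ tends to $\gamma$ if $\kappa\to0$, and to $1$ otherwise. So $z$ takes every value in $(0,r)$.

Given finitely many $z_k\in(0,r)$, choose $c_k$ with $z(c_k)=z_k$. By (T3), the limiting probability that the $\hat\beta_j(c_k)$ have a common sign is at most the probability that the $\Kac(z_k)$ do. The latter decreases to $q(r)$ as the $z_k$ become dense. Equality for $\Sigma=I$ follows from Corollary \ref{cor:formulas} if $\gamma\neq1$, and is trivial if $\gamma=1$.
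\end{proof}

\section{Logistic Regression}

In this section $(\hat\beta_0(c),\hat\beta(c))$ minimizes
\begin{equation}
\label{equ:logistic}
N^{-1}\sum_i\ell\big(Y_i(\beta_0+(X\beta)_i)\big)+c\|\beta\|^2,\qquad\ell(t)=\log(1+e^{-t}).
\end{equation}
We show that reversals set in exactly as for ridge regression (\S\ref{subsec:logonset}), and that the Kac law is a lower bound when $p\asymp N$ (\S\ref{subsec:logprop}).

\subsection{The Onset of Trend Reversals}
\label{subsec:logonset}

\begin{theorem}
\label{thm:logonset}
Theorem \ref{thm:onset} also holds for logistic regression. With probability tending to one, the two methods have the same set of pathological coefficients.
\end{theorem}

\begin{proof}
We keep the notation of that proof. It suffices to establish \eqref{equ:affine} for $\vartheta=\hat\beta/2$ and $s=1/(1+8c)$. Put $\vartheta_0=\hat\beta_0/2$ and $t=\vartheta_0\one+X\vartheta$. Up to a constant, the objective is
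\[
N^{-1}\sum_i(\log\cosh t_i-Y_it_i)+4c\|\vartheta\|^2 .
\]
On the ball of radius $(p+1)^{-1/2}$ around the origin we have $\|t\|_\infty\le1$. By \eqref{equ:basic}, the Hessian is at least $I/3$ there, and the gradient at the origin has norm $O_\prec(\epsilon)$. Since $\epsilon\sqrt p=O(N^{-1/6})$, convexity gives $\|(\vartheta_0,\vartheta)\|\prec\epsilon$. Hence $\|t\|\prec\sqrt p$ and $\|t\|_\infty\prec N^{-1/6}$. These bounds and the following ones hold simultaneously for all $c$.

Let $\zeta=t-\tanh t$, so that $\|\zeta\|\le\|t\|_\infty^2\|t\|\prec N^{-1/6}$. The stationarity equations are
\[
\vartheta_0=\bar Y-\ip{\bar x}\vartheta+\frac{\ip\one\zeta}N,\qquad\frac{\sqrt N\,\vartheta}s=(I+sE)^{-1}\Big(\xi-\sqrt N\vartheta_0\,\bar x+\frac{X^T\zeta}{\sqrt N}\Big).
\]
The first gives $\vartheta_0\prec N^{-1/2}$. The second then gives $\|\sqrt N\vartheta/s-\xi\|\prec N^{-1/6}$. Together with $\|X\xi\|_\infty\prec\sqrt p$, this improves the bound on $t$ to $\|t\|_\infty\prec\epsilon$. Hence $\|\zeta\|\prec\epsilon^2\sqrt p=O(N^{-1/2})$. Expanding the inverse as before proves \eqref{equ:affine}.
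\end{proof}

\subsection{Proportionally Many Features}
\label{subsec:logprop}

We now take $\gamma\in(0,1/2)$, the range in which the unregularized estimate exists for random labels \cite{SC19}. We start with a parametrization of the path.

For $\chi>0$, let $\Phi(t)\in(0,\chi)$ be the solution of $\Phi=-\chi\ell'(t+\Phi)$. It satisfies $0<-\Phi'\le\min(1,\chi/4)$, and it increases continuously from $0$ to $\infty$ with $\chi$. Let $g$ be a standard Gaussian variable. For every $\sigma>0$ there is thus a unique $\chi$, depending continuously on $\sigma$, with $\E\,\Phi(\sigma g)^2=\gamma\sigma^2$. Expand in orthonormal Hermite polynomials and define
\[
\frac{\Phi(\sigma g)}{\sigma\sqrt\gamma}=\sum_{n\ge0}\phi_nH_n(g),\qquad\delta=-\E\,\Phi'(\sigma g),\qquad z=\sqrt{1-\phi_0^2},\qquad c=\frac{\gamma-\delta}{2\chi}.
\]
Then $\sum_n\phi_n^2=1$, and Gaussian integration by parts gives
\begin{equation}
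\label{equ:hermite}
\delta^2/\gamma=\phi_1^2\le z^2\le\sum_nn\phi_n^2=\E\,\Phi'(\sigma g)^2/\gamma\le\delta/\gamma .
\end{equation}

\begin{lemma}
\label{lem:param}
Every $z\in(0,\sqrt\gamma)$ is attained at some $\sigma$ with $\delta<\gamma$, that is, with $c>0$.
\end{lemma}

\begin{proof}
As $\sigma\to0$ we have $\chi\to0$, hence $\delta\to0$ and $z\to0$. Now let $\sigma\to\infty$ along a sequence with $\chi/\sigma\to k\in[0,\infty]$, and put $g_-=\max(-g,0)$. For finite $k$, the equation $\Phi=\chi/(1+e^{t+\Phi})$ gives $\Phi(\sigma g)/\sigma\to\min(g_-,k)$. For $k=\infty$, monotonicity in $\chi$ would give $\gamma\ge\E g_-^2=1/2$. So $k$ is finite and $\gamma=\E\min(g_-,k)^2$, which forces $k>0$. Therefore
\[
\delta=-\E[g\,\Phi(\sigma g)]/\sigma\longrightarrow\E[g_-\min(g_-,k)]>\gamma .
\]
Hence there is a least $\sigma$ with $\delta=\gamma$. There $z\ge\sqrt\gamma$ by \eqref{equ:hermite}, and the claim follows by continuity.
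\end{proof}

\begin{theorem}
\label{thm:logprop}
Let $X$ have independent standard Gaussian entries, independent of $Y$, and let $p/N\to\gamma\in(0,1/2)$. Then, for logistic regression,
\[
\liminf_{N\to\infty}\PP(\text{coefficient $j$ is pathological})\ge1-q(\sqrt\gamma).
\]
\end{theorem}

\begin{proof}
Fix finitely many values $z\in(0,\sqrt\gamma)$, with parameters from Lemma \ref{lem:param}. The matrix $A=\operatorname{diag}(Y)X$ is standard Gaussian and independent of $Y$. As in \cite{DM16}, we approximate each estimator by a message passing iteration. Start from $\beta^0=\sigma p^{-1/2}\one$ and $y^0=A\beta^0$, and put
\begin{equation}
\label{equ:amp}
p\,\beta^{t+1}=A^T\Phi(y^t)+N\delta\,\beta^t,\qquad y^{t+1}=A\beta^{t+1}-\Phi(y^t).
\end{equation}
We run these iterations with the same $A$, and mark a second one by a tilde. State evolution for vector-valued iterations \cite{BM11,GB23,JM13} says the following, for fixed $s,t$ and $N\to\infty$. All inner products of the vectors $\beta^s,\tilde\beta^t$ converge in probability, and
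\[
\ip{\beta^{s+1}}{\tilde\beta^{t+1}}\to\gamma^{-1}\E\,\Phi(U)\tilde\Phi(\tilde U),
\]
where $(U,\tilde U)$ is centered Gaussian with covariance the limiting Gram matrix of $(\beta^s,\tilde\beta^t)$. Moreover, $\|y^s-y^t\|^2/N$ has the same limit as $\|\beta^s-\beta^t\|^2$.

Thus $\|\beta^t\|\to\sigma$, and one step changes a limiting correlation by the map
\begin{equation}
\label{equ:overlap}
\rho\longmapsto\sum_{n\ge0}\phi_n\tilde\phi_n\,\rho^n .
\end{equation}
By \eqref{equ:hermite} and $\delta,\tilde\delta<\gamma$, this is a contraction of $[-1,1]$. For equal parameters its fixed point is $1$. So $\|\beta^{t+1}-\beta^t\|$ and $\|y^t-y^{t-1}\|/\sqrt N$ tend to zero when first $N\to\infty$ and then $t\to\infty$.

We claim that $\|\beta^t-\hat\beta(c)\|\to0$ in the same sense. By \eqref{equ:amp}, we have $A\beta^t=y^t+\Phi(y^t)+o(\sqrt N)$, and hence $-\chi\ell'(A\beta^t)=\Phi(y^t)+o(\sqrt N)$. As $\|A\|=O(\sqrt N)$, this gives
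\[
N^{-1}A^T\ell'(A\beta^t)=-\frac{\gamma-\delta}\chi\,\beta^t+o(1)=-2c\,\beta^t+o(1).
\]
The derivative of \eqref{equ:logistic} in $\beta_0$ at $(0,\beta^t)$ is $N^{-1}\ip Y{\ell'(A\beta^t)}=O_\PP(N^{-1/2})$, by independence. So the whole gradient at $(0,\beta^t)$ tends to zero. At each point of the unit ball around $(0,\beta^t)$, at least half of the arguments of $\ell$ are bounded by a constant, so $\ell''$ is bounded below at these arguments. Together with the penalty and $\|A\|=O(\sqrt N)$, this bounds the Hessian below by a positive constant independent of $t$. The claim follows from convexity.

Consequently, the cosine of the angle between $\hat\beta(c)$ and $\hat\beta(\tilde c)$ converges to the fixed point $\rho$ of \eqref{equ:overlap}. It lies in $[0,1]$, since $\Phi$ and $\tilde\Phi$ are positive. Therefore
\[
\rho\le\phi_0\tilde\phi_0+\rho\sum_{n\ge1}|\phi_n\tilde\phi_n|\le\sqrt{(1-z^2)(1-\tilde z^2)}+\rho\,z\tilde z,
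\]
which says that $\rho\le\rho_{\Kac}(z,\tilde z)$.

The joint law of the estimators is invariant under rotations of $\R^p$. So the variables $\sqrt p\,\hat\beta_j(c)/\sigma$ converge jointly to standard Gaussians with these correlations. We conclude by (T3), as in the proof of Theorem \ref{thm:corr}.
\end{proof}

\section{Conclusion and Outlook}

We have described how pathological regularization regimes develop as features are added to a random dataset. For independent binary data they are absent with high probability when $p\ll N^{1/3}$, and they appear at that scale with a Poisson law. For $p\asymp N$ the ridge regimes are bounded by the zeros of the Kac series, and at $p=N$ only $N^{13/16+o(1)}$ coefficients are expected to escape them. In high dimensions one cannot expect to choose a parameter outside all regimes. Corollary \ref{cor:formulas} gives the fraction of trends that a given choice reverses.

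Several questions remain open. Theorem \ref{thm:critical} concerns an expectation, and we have not shown that the count concentrates. Theorems \ref{thm:corr} and \ref{thm:logprop} are proved for Gaussian features without signal; we expect them to hold for binary features as well. It would also be useful to know the corresponding laws for the lasso, whose paths can stay at zero between two signs.

\end{document}
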